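# Which Mixtures and Barycenters Can a Federation Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated audit of demographic parity can summarize the scores of a group by mixing the silo distributions or by averaging their quantiles. The ANOVA-style diagnostics of Charpentier et al. (2026) are functions of these two summaries, the mixture and the Wasserstein barycenter. We ask which pairs can occur when the number of silos and their weights are prescribed. Convex order is necessary, and is known to suffice for a continuum of silos. We prove a finite version: convex order suffices when the mixture has density at least $a$, the barycenter has density at most $b$, and $a/b$ is at least an explicit function of the weights. For $d\ge3$ equal silos this threshold is $4(d-1)/d^2$, the squared spectral radius of the random walk on the $d$-regular tree. For all weights it is optimal within a factor of four. Three silos reproduce both summaries of any mildly heterogeneous federation, however large. Two silos are rigid: they can be reconstructed from the summaries, and two equal silos with a uniform mixture admit a narrower uniform barycenter only at the relative widths $\cos^2(\pi/2n)$.

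## 1 Introduction

When several institutions score individuals separately, an auditor can describe a sensitive group by its pooled score distribution or by the average of the local quantile functions. Charpentier et al. (2026) compute both from one round of quantile sketches. They then split the global disparity as $G_2=V_{\rm mix}+V_{\rm bar}+R$, where $V_{\rm mix}$ measures the distance between the two descriptions.

This paper treats the inverse problem. The protocol discloses the group counts, so the number of silos and their weights are known. Given these weights, which pairs (mixture, barycenter) are possible, and does the pair determine the silos?

### 1.1 Motivation

**(i) The range of the diagnostics.** The population fixes the mixture, whereas the barycenter depends on how individuals are allocated. To interpret the diagnostics, one needs to know what different allocations with the same counts could have produced.

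**(ii) Disclosure.** Secure aggregation can hide individual messages. It protects little if the two aggregates already reveal the local laws.

**A minimal example.** Let scores be uniform on $[0,1]$ and shared between two equal silos. Cutting at the median gives a uniform barycenter of width $1/2$. Now send the lowest quarter to silo 1, the highest quarter to silo 2, and toss a coin for everyone else. The barycenter is again uniform, of width $3/4$. We show that no allocation gives a uniform barycenter of width strictly between these values. With three equal silos, every width in $[8/9,1]$ occurs.

The forward comparison is well studied. Quantile averages are less dispersed than mixtures (Lichtendahl et al., 2013), both operations appear in risk aggregation (Chen et al., 2022), and Zobel and Munk (2026) determine shape constraints that barycenters preserve.

For the inverse problem, the closest result is that of Gutmann et al. (1991, Theorems 4 and 5). They characterize by majorization the marginals of monotone functions $[0,1]^2\to[0,1]$. If each level set is read as a silo, their result says that convex order suffices for a *continuum* of silos. This is also a form of Kellerer's (1972) refinement of Strassen's (1965) theorem. Yang and Yang (2025) obtain finitely many level sets under finitely many linear constraints, but prescribing both marginals imposes infinitely many.

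Martingale couplings carried by two graphs are known (Beiglböck and Juillet, 2016; Jourdain and Shao, 2023). Their branch probabilities depend on the starting point, so they do not define silos. A contrast between two and three components also occurs in a different problem, that of sums of uniform variables (Mao et al., 2019). We know of no earlier general sufficient condition for a prescribed finite set of weights.

### 1.2 Contributions

- **A Strassen theorem for finitely many silos.** Under one-sided density bounds, convex order is the only constraint once the weights are sufficiently spread out. The threshold is explicit and optimal within a factor of four.
- **Three silos suffice near homogeneity.** This holds for every continuous positive population density and all positive weights. It fails for two silos.
- **Rigidity.** We prove a stability inequality for reconstructing two silos, and find an exact discrete set of feasible widths for uniform scores.
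- **Consequences for audits.** The number of silos needed to reproduce the diagnostics is bounded in terms of a density ratio alone. With enough silos, averaged quantiles can conceal every group difference except a difference in means.

**Organization.** Section 2 sets up the problem. Sections 3 and 4 state the existence and rigidity results, and Section 5 applies them. Full proofs are in the appendices.

## 2 Setting and the convex-order constraint

### 2.1 Data model and notation

Let $Z\in[0,1]$ be the score, $S\in\{0,1\}$ the sensitive attribute and $A\in[d]$ the silo, with $d\ge2$. Until Section 5 we fix a group $s$ and write
$$w_j=\mathbb P(A=j\mid S=s)>0,\qquad \nu_j=\mathcal L(Z\mid A=j,S=s).$$
All laws are on $[0,1]$. A law $\nu$ has cdf $F_\nu$ and left-continuous quantile function $Q_\nu$, abbreviated $F_j,Q_j$ for $\nu_j$. Recall that $W_1(\nu,\nu')=\|F_\nu-F_{\nu'}\|_1=\|Q_\nu-Q_{\nu'}\|_1$.

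Inequalities between measures are setwise, and $\mathrm{Leb}$ is the uniform law. A law is *regular* if it has a continuous positive density on $[0,1]$.

**Definition 2.1 (Feasible pair).** A pair $(\mu,\beta)$ is *$w$-feasible* if some laws $\nu_1,\dots,\nu_d$, called a *realization*, have mixture $\mu$ and barycenter $\beta$:
$$F_\mu=\sum_j w_jF_j,\qquad Q_\beta=\sum_j w_jQ_j .$$

Every realization comes from an allocation of the population $\mu$: send score $z$ to silo $j$ with probability $w_j\,\frac{d\nu_j}{d\mu}(z)$.

### 2.2 Convex order and the spread of the weights

Put
$$E_{\mu,\beta}(u)=\int_0^u(Q_\beta-Q_\mu).$$
The convex order $\beta\le_{\rm cx}\mu$ means that $E_{\mu,\beta}\ge0$ and $E_{\mu,\beta}(1)=0$. Every feasible pair satisfies it; this known fact is recalled in Lemma A.1.

**Definition 2.2 (Spread of the weights).** Set
$$\rho(w)=\min_{z\ge0}\Big\{2z+\sum_j\Big(\sqrt{z^2+w_j^2}-z\Big)\Big\},\qquad d_{\rm eff}(w)=\frac1{\sum_jw_j^2}.$$

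We have $\rho=1$ for $d=2$ and $\rho<1$ for $d\ge3$. The formula is that of Akemann and Ostrand (1976) for the norm of a weighted sum of free generators. For equal weights it gives Kesten's (1959) constant $2\sqrt{d-1}/d$. Our proofs use only the formula.

## 3 Realizing a pair with prescribed weights

### 3.1 Global density bounds

**Theorem 3.1 (Convex order suffices).** Let $d\ge3$ and $a,b>0$. Suppose that
$$\mu\ge a\,\mathrm{Leb},\qquad \beta\le b\,\mathrm{Leb},\qquad a/b\ge\rho(w)^2 .$$
Then $(\mu,\beta)$ is $w$-feasible if and only if $\beta\le_{\rm cx}\mu$.

*Proof sketch.* Each silo cdf alternates between steep and flat arcs, and the silos take turns cyclically. At each score one silo is steep, and its arc is chosen to make the mixture correct. At each level one silo is flat, and its arc is chosen to make the barycenter correct. The condition on $\rho$ keeps the slopes in this coupled system under control. With $N$ turns the mixture is exact, and the barycenter can be wrong only in its two tails. Convex order bounds that error by $2d/N$. See Appendices B and C. ∎

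**Interpretation.** Put $\tau_j=Q_j\circ F_\beta$. These maps are nondecreasing and satisfy $\sum_jw_j\tau_j=\mathrm{id}$, $\beta$-almost everywhere. If $Y\sim\beta$ and $J\sim w$ are independent, then $(Y,\tau_J(Y))$ is a martingale coupling of $\beta$ and $\mu$. Strassen's coupling can thus be implemented with $d$ increasing maps and one roll of a prescribed die.

Neither density bound can be dropped. No finite federation has a uniform mixture and a point-mass barycenter, or a Bernoulli mixture and a uniform barycenter.

Let $\kappa(w)$ be the supremum of the numbers $\kappa\ge1$ such that every pair with $\beta\le_{\rm cx}\mu$, $\mu\ge a\,\mathrm{Leb}$, $\beta\le b\,\mathrm{Leb}$ and $b/a\le\kappa$ is $w$-feasible.

**Proposition 3.2 (Two-sided bounds).** For all weights,
$$\tfrac14 d_{\rm eff}(w)\le\rho(w)^{-2}\le\kappa(w)\le d_{\rm eff}(w).$$
For $d=2$, $\kappa(w)=\rho(w)^{-2}=1$. If $w_1$ is fixed and $\sum_{j\ge2}w_j^2\to0$, then $\kappa(w)\rho(w)^2\to1$.

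The threshold is therefore asymptotically exact for one large silo accompanied by many small ones.

### 3.2 Mild heterogeneity

When the barycenter is close to the mixture, only the pointwise ratio of their densities matters.

**Theorem 3.3 (Three silos suffice).** Let $\mu$ be regular, $d\ge3$ and $1\le L<\rho(w)^{-2}$. There is $\delta>0$ such that $(\mu,\beta)$ is $w$-feasible whenever
$$\beta\le_{\rm cx}\mu,\qquad \beta\le L\mu,\qquad W_1(\beta,\mu)\le\delta. \tag{1}$$
If $\beta\ne\mu$, the realization can be chosen so that $\nu_j(I)\ge\mu(I)/\rho(w)>0$ for some silo $j$ and some interval $I$.

For three equal silos, every $L\in[1,9/8)$ is allowed.

## 4 Rigidity: reconstruction and obstructions

### 4.1 Two silos

Call a two-silo realization *ordered* if its gap $g=F_1-F_2$ is nonnegative. The mixture and the gap determine the realization, since $F_1=F_\mu+w_2g$ and $F_2=F_\mu-w_1g$.

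**Theorem 4.1 (Stable reconstruction).** Let $d=2$. If $(\mu,\beta)$ and $(\mu',\beta')$ have ordered realizations with gaps $g$ and $g'$, then
$$w_1w_2\int_0^1\big|g^2-(g')^2\big|\le W_1(\mu,\mu')+W_1(\beta,\beta'). \tag{2}$$
For equal weights, $(\mu,\beta)$ determines the unordered pair $\{F_1(x),F_2(x)\}$ at every $x$. For arbitrary weights, if $E_{\mu,\beta}>0$ on $(0,1)$, there are at most two realizations.

**Theorem 4.2 (Two silos do not suffice).** Let $d=2$, let $w$ be arbitrary and let $\mu$ be regular. For all $L>1$ and $\delta>0$, there is a law $\beta$ satisfying (1) such that $(\mu,\beta)$ is not $w$-feasible.

### 4.2 Uniform scores

Let $\beta_r$ be uniform on the interval of length $r\in(0,1]$ centered at $1/2$. Then $\beta_r\le_{\rm cx}\mathrm{Leb}$ for every $r$.

**Theorem 4.3 (Discrete widths).** Take $d\ge2$ equal weights and suppose that $d^2r<d+2$. Then $(\mathrm{Leb},\beta_r)$ is feasible if and only if
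$$d^2r=d+2\cos(\pi/n)\quad\text{for some integer }n\ge2 .$$
In particular, the feasible widths for two equal silos are exactly $1$ and the numbers $\cos^2(\pi/2n)$, $n\ge2$.

The feasible values of $d^2r$ are thus discrete below $d+2$. By Theorem 3.1 they fill the interval $[4(d-1),d^2]$.

## 5 Consequences for federated audits

We now restore both groups. Write $w^s$ for the weights of group $s$, $\nu_s$ for its mixture and $\nu_s^*$ for its barycenter. For fixed group proportions, $G_2,V_{\rm mix},V_{\rm bar}$ and $R$ depend only on the laws $\nu_s,\nu_s^*$.

**Corollary 5.1 (A bounded number of silos).** Take any finite federation whose local laws have densities between $m>0$ and $M$ on $[0,1]$. There is a federation of $\lceil4M/m\rceil$ equal silos, with $A$ independent of $S$, that has the same $\nu_s$ and $\nu_s^*$ for both groups. It therefore has the same diagnostics.

**Corollary 5.2 (What averaged quantiles can conceal).** Let $\nu_0,\nu_1$ have densities between $m>0$ and $M$ on $[0,1]$. Let $d\ge3$ and $\rho(w^s)^2\le m/M$ for both groups. Some allocation with these weights gives $\nu_0^*=\nu_1^*$ if and only if $\nu_0$ and $\nu_1$ have the same mean.

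**Corollary 5.3 (Three or more silos are not identified).** Let $\mu$ be regular and let $w$ have $d\ge3$ entries. There is $\varepsilon>0$ with the following property. Take any finite federation with mixture $\mu$ whose local laws are at most $(1+\varepsilon)\mu$ and are not all equal. Then its mixture and barycenter have a realization with weights $w$ in which some silo violates the bound $\nu_j\le(1+\varepsilon)\mu$.

**Interpretation.** With $d=3$, Corollary 5.3 says that three silos imitate any mildly heterogeneous federation. With $w$ equal to the federation's own weights, it gives a second realization that is not a relabelling of the first.

Two equal silos behave differently, even when only sketches are available. A midpoint $k$-quantile sketch is within $1/(2k)$ of its law in $W_1$. The server's barycenter array and re-quantized mixture array are therefore within $1/(2k)$ and $1/k$ of their targets. By (2), two such federations with the same arrays have functions $|F_1-F_2|$ within $\sqrt{12/k}$ of each other in $L^2$.

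## 6 Discussion and conclusion

**Limitations.** We do not determine $\kappa(w)$ exactly for $d\ge3$. For equal weights our bounds are
$$\frac{d^2}{4(d-1)}\le\kappa(w)\le\frac{d^2}{d+2}.$$
The radius $\delta$ in Theorem 3.3 comes from compactness and is not explicit. The constructed local laws need not have continuous densities or full support. The existence results concern population laws of bounded scalar scores, and do not assert exact partitions of a finite sample.

**Conclusion.** With two silos, the mixture and the barycenter constrain each other strongly and essentially reveal the local laws. From three silos on, within an explicit range of density ratios, they are linked by convex order alone.

## Impact Statement

These results describe what aggregate fairness diagnostics can establish about individual institutions. Corollary 5.2 shows how an audit that only averages quantiles could be misled, which supports auditing the mixture. The non-identification in Corollary 5.3 is not a privacy guarantee.

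## A Technical lemmas

### A.1 Curves and Young's inequality

The *curve* of a law $\nu$ is
$$\mathcal C_\nu=\{(x,u)\in[0,1]^2:F_\nu(x-)\le u\le F_\nu(x)\}.$$
Curves are exactly the continuous paths from $(0,0)$ to $(1,1)$ that are nondecreasing in both coordinates. The section at level $u\in(0,1)$ is $[Q_\nu(u),Q_\nu(u+)]$. All but countably many horizontal and vertical sections are single points.

By Young's inequality,
$$\Gamma_\nu(x,u)=\int_0^xF_\nu+\int_0^uQ_\nu-xu$$
is nonnegative on $[0,1]^2$ and vanishes exactly on $\mathcal C_\nu$. It is 1-Lipschitz in each variable.

**Lemma A.1.** Let $(\nu_j)$ realize $(\mu,\beta)$ and put $E=E_{\mu,\beta}$. Then
$$\sum_jw_j\Gamma_{\nu_j}(x,u)=\Gamma_\mu(x,u)+E(u). \tag{3}$$
Consequently:

1. $\beta\le_{\rm cx}\mu$.
2. If all silo curves meet a horizontal segment of length $\ell$ at level $u$, then $E(u)\le\ell$.
3. If $E(u)=0$, each point of $\mathcal C_\mu$ at level $u$ lies on all silo curves. In particular, $\beta=\mu$ forces $\nu_j=\mu$ for all $j$.

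*Proof.* Identity (3) follows from Definition 2.1. Evaluating it on $\mathcal C_\mu$ gives $E\ge0$ and item 3, and evaluating it at $(1,1)$ gives $E(1)=0$. For item 2, evaluate it at a point of the segment, where each $\Gamma_{\nu_j}$ is at most $\ell$. ∎

### A.2 The constant $\rho$

**Lemma A.2.** If $d\ge3$, then $0<\rho<1$ and there are $t_1,\dots,t_d\in(0,1)$ with
$$\frac{w_j}{t_j}+\sum_{i\ne j}w_it_i=\rho\quad\text{for every }j. \tag{4}$$
In particular, $\sum_iw_it_i<\rho$.

*Proof.* The function minimized in Definition 2.2 equals 1 at $z=0$, has derivative $2-d<0$ there, and is at least $2z$. It therefore has a minimizer $z>0$, and $0<\rho<1$. Put $t_j=(\sqrt{z^2+w_j^2}-z)/w_j\in(0,1)$. Then $w_j/t_j=w_jt_j+2z$, which gives (4). ∎

## B The cyclic construction

Equip $[0,1]^d$ with the norm $\sum_jw_j|y_j|$. Write $\mathbf F=(F_j)_j$ and $\mathbf Q=(Q_j)_j$.

**Lemma B.1.** Let $d\ge3$ and let $p,q>0$ satisfy $pq\rho^2=1$. Let $\Phi,\Psi:[0,1]^d\to[0,1]$ be nondecreasing in each coordinate, with Lipschitz constants $p$ and $q$. Assume that $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=1$. For every $N\ge1$ there are laws $\nu_1,\dots,\nu_d$ and levels $u^-\le u^\circ\le u^+$ in $[0,1]$ such that:

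- **(a)** $\Phi(\mathbf F(x))=x$ for a.e. $x$.
- **(b)** Almost everywhere, $\Psi(\mathbf Q(u))-u$ is positive on $(0,u^-)$, zero on $(u^-,u^+)$ and negative on $(u^+,1)$.
- **(c)** All the curves meet one horizontal segment of length at most $d/N$ at level $u^\circ$.
- **(d)** For some $h>0$, we have $\max_iQ_i-\min_iQ_i\le dh$ a.e., and some $\nu_j$ gives mass at least $h/(p\rho)$ to a closed interval of length $h$.

*Proof.* We use one elementary fact repeatedly. If $T:[0,1]\to[0,1]$ is a strict contraction with fixed point $z$, then $T(y)-y$ has the sign of $z-y$. Hence pointwise ordered contractions have ordered fixed points.

Index silos by integers modulo $d$. Let $\Phi_n(y_0,\dots,y_{d-1})$ be the value of $\Phi$ when silo $n+i$ has coordinate $y_i$, and define $\Psi_n$ likewise. Then $\Phi_{n+d}=\Phi_n$ and
$$\Phi_{n+1}(y_1,\dots,y_{d-1},y_0)=\Phi_n(y_0,y_1,\dots,y_{d-1}), \tag{5}$$
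and the same identities hold for $\Psi$.

**Step 1: a coupled system.** Take $t_j$ from Lemma A.2. Let $\mathcal U$ be the set of sequences $(U_n)_{n\in\mathbb Z}$ of nondecreasing maps $[0,1]\to[0,1]$ such that
$$\mathrm{Lip}(U_n)\le q\rho t_n,\qquad U_n\le U_{n+d},\qquad U_n\equiv0\ \ (n\le0),\qquad U_n\equiv1\ \ (n>N).$$
This set is a complete lattice for the pointwise order.

Given $U\in\mathcal U$ and $n\in\mathbb Z$, define $X_n(u)$ as the solution $x$ of
$$x=\Phi_n\big(u,U_{n-d+1}(x),\dots,U_{n-1}(x)\big). \tag{6}$$
By (4), the right side is a contraction in $x$, with constant at most
$$pq\rho\sum_{i\not\equiv n}w_it_i=1-\frac{w_n}{\rho t_n}.$$
It is also nondecreasing and $pw_n$-Lipschitz in $u$. So $X_n$ is well defined, nondecreasing and $p\rho t_n$-Lipschitz. Comparing fixed points gives $X_n\le X_{n+d}$.

For $1\le n\le N$, define $U'_n(x)$ as the solution $u$ of
$$u=\Psi_n\big(x,X_{n+1}(u),\dots,X_{n+d-1}(u)\big), \tag{7}$$
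and put $U_n'=U_n$ for the other $n$. The same computation shows that $U'\in\mathcal U$.

The map $U\mapsto U'$ preserves order. An order-preserving self-map of a complete lattice has a fixed point (Tarski, 1955), so we may assume that $U'=U$.

**Step 2: the junctions match.** Define $x_n$ and $u_n$ as the solutions of
$$x=\Phi_n\big(U_{n-d}(x),\dots,U_{n-1}(x)\big),\qquad u=\Psi_n\big(X_n(u),\dots,X_{n+d-1}(u)\big). \tag{8}$$
Both maps are contractions, with constant at most $\rho^{-1}\sum_iw_it_i<1$. We have $x_n=0$ for $n\le1$ and $x_n=1$ for $n>N+d$.

By (5), the equation for $x_{n+1}$ is the equation for $x_n$ with $U_{n-d}$ replaced by $U_n$. Hence $x_n\le x_{n+1}$. Put
$$\underline u_n=U_{n-d}(x_n),\qquad \overline u_n=U_n(x_{n+1}),$$
so that $\underline u_n\le\overline u_n$. Comparing (8) with (6) gives
$$X_n(\underline u_n)=x_n,\qquad X_n(\overline u_n)=x_{n+1}. \tag{9}$$

Now let $1\le n\le N$. By (5), (7) and (8), $u_n$ is fixed by $U_n\circ X_n$, and $u_{n+1}$ is fixed by $U_n\circ X_{n+d}$. Both compositions are $t_n^2$-Lipschitz, so their fixed points are unique. By (9) they also fix $\overline u_n$ and $\underline u_{n+d}$, respectively. Therefore
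$$\overline u_n=u_n\le u_{n+1}=\underline u_{n+d}\qquad(1\le n\le N), \tag{10}$$
where the inequality holds because $U_n(x_{n+1})\le U_n(x_{n+d})$. Moreover $\underline u_n=0$ for $n\le d$, and $\overline u_n=1$ for $n>N$.

**Step 3: the curves.** Define
$$\text{steep arc }n:\ \{(X_n(u),u):\underline u_n\le u\le\overline u_n\},\qquad
\text{flat arc }n:\ \{(x,U_n(x)):x_{n+1}\le x\le x_{n+d}\}.$$
By (9), steep arc $n$ runs from $(x_n,\underline u_n)$ to $(x_{n+1},\overline u_n)$. Flat arc $n$ continues from there to $(x_{n+d},\underline u_{n+d})$, where steep arc $n+d$ starts. The arcs with $n\equiv j$ thus form a monotone path from $(0,0)$ to $(1,1)$. Let $\nu_j$ be the law with this curve.

**Step 4: verification.** Let $x\in(x_n,x_{n+1})$. The vertical line at $x$ meets steep arc $n$ and flat arcs $n-d+1,\dots,n-1$, which is one arc per silo. Outside a countable set of $x$, equation (6) then reads $x=\Phi(\mathbf F(x))$. This proves (a).

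Let $u\in(u_n,u_{n+1})$ with $1\le n\le N$. By (10), the horizontal line at $u$ meets flat arc $n$ and steep arcs $n+1,\dots,n+d-1$. Outside a countable set of $u$, equation (7) reads $u=\Psi(\mathbf Q(u))$.

If $0<u<u_1$, the line meets steep arcs $1,\dots,d$. Then $\Psi(\mathbf Q(u))$ is a.e. the value at $u$ of the contraction defining $u_1$, and so exceeds $u$. If $u_{N+1}<u<1$, the line meets steep arcs $N+1,\dots,N+d$, and likewise $\Psi(\mathbf Q(u))<u$. This proves (b), with $u^-=u_1$ and $u^+=u_{N+1}$.

For $1\le n\le N$, steep arcs $n,\dots,n+d-1$ all reach level $u_n$ within $[x_n,x_{n+d}]$. Since $\sum_{n=1}^N(x_{n+d}-x_n)\le d$, some choice $u^\circ=u_n$ gives (c).

Finally, put $h=\max_n(x_{n+1}-x_n)$. At almost every level, the $d$ points listed in the proof of (b) lie in a common interval $[x_n,x_{n+d}]$, which has length at most $dh$. For a maximizing $n$, (9) gives
$$\nu_n([x_n,x_{n+1}])\ge\overline u_n-\underline u_n\ge \frac{h}{p\rho t_n}\ge\frac h{p\rho}.$$
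This proves (d). ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Necessity is Lemma A.1. Assume that $\beta\le_{\rm cx}\mu$, and increase $b$ so that $a/b=\rho^2$. The function $Q_\mu$ extends to a $(1/a)$-Lipschitz map of $[0,1]$ onto itself, and $F_\beta$ is $b$-Lipschitz. Apply Lemma B.1 with
$$\Phi(y)=Q_\mu(w\cdot y),\qquad\Psi(y)=F_\beta(w\cdot y).$$
By (a), the point $(x,w\cdot\mathbf F(x))$ lies on $\mathcal C_\mu$ for a.e. $x$. The mixture is therefore $\mu$.

Let $\beta_N$ be the barycenter. By (b), almost everywhere, $Q_{\beta_N}-Q_\beta$ is nonnegative below $u^-$, zero between $u^-$ and $u^+$, and nonpositive above $u^+$. Its integral vanishes, because both laws have the mean of $\mu$. Hence
$$W_1(\beta_N,\beta)=2\int_0^{u^\circ}(Q_{\beta_N}-Q_\beta)=2\big(E_{\mu,\beta_N}(u^\circ)-E_{\mu,\beta}(u^\circ)\big)\le 2E_{\mu,\beta_N}(u^\circ). \tag{11}$$
By (c) and Lemma A.1, the last quantity is at most $2d/N$.

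The set of laws on $[0,1]$ is $W_1$-compact, and mixtures and barycenters are $W_1$-continuous. Any subsequential limit as $N\to\infty$ therefore realizes $(\mu,\beta)$. ∎

### C.2 Proof of Proposition 3.2

For $z>0$ we have $\sqrt{z^2+w_j^2}-z\le\min\{w_j,\,w_j^2/(2z)\}$. Optimizing in $z$ gives
$$\rho\le2\,d_{\rm eff}^{-1/2},\qquad\rho\le w_1+2\Big(\sum_{j\ge2}w_j^2\Big)^{1/2}. \tag{12}$$
Theorem 3.1 gives $\kappa(w)\ge\rho^{-2}$ for $d\ge3$. For $d=2$, the condition $b/a\le1$ forces $\mu=\beta=\mathrm{Leb}$, which is feasible, and Theorem 4.2 with $\mu=\mathrm{Leb}$ gives $\kappa(w)=1$.

In a realization of $(\mathrm{Leb},\beta_r)$ we have $w_j\nu_j\le\mathrm{Leb}$. Thus $Q_j(v)-Q_j(u)\ge w_j(v-u)$ for $u<v$, and averaging yields $r\ge\sum_jw_j^2$. This pair has $b/a=1/r$, so $\kappa(w)\le d_{\rm eff}$.

The last assertion follows from $1\le\kappa(w)\rho^2\le d_{\rm eff}\,\rho^2$ and the second bound in (12). ∎

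### C.3 Proof of Theorem 3.3

**Step 1: passing to ranks.** Let $f$ be the density of $\mu$, and put
$$K(\eta)=\sup_{|y-y'|\le\eta}\frac{f(Q_\mu(y))}{f(Q_\mu(y'))}.$$
Then $K(\eta)\to1$ as $\eta\to0$. Set $q=\rho^{-2}$ and choose $\eta>0$ with $LK(\eta)\le q$. On the convex band
$$\mathcal B=\{y\in[0,1]^d:\max_jy_j-\min_jy_j\le\eta\},$$
the $C^1$ function $H(y)=F_\mu\big(\sum_jw_jQ_\mu(y_j)\big)$ satisfies
$$w_j/K(\eta)\le\partial_jH\le w_jK(\eta). \tag{13}$$

If $\beta\le L\mu$, then $F_\beta\circ Q_\mu$ is nondecreasing and $L$-Lipschitz. So $H_\beta=F_\beta\circ Q_\mu\circ H$ satisfies $H_\beta(y)-H_\beta(y')\le q\sum_jw_j(y_j-y_j')_+$ on $\mathcal B$. Extend it to the cube by McShane's formula,
$$\Psi_\beta(y)=\min_{y'\in\mathcal B}\Big\{H_\beta(y')+q\sum_jw_j(y_j-y'_j)_+\Big\}.$$
This function is nondecreasing, $q$-Lipschitz and $[0,1]$-valued, and it equals $H_\beta$ on $\mathcal B$. Also $\|\Psi_\beta-\Psi_\mu\|_\infty\le\|F_\beta-F_\mu\|_\infty$.

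Apply Lemma B.1 with $p=1$, $\Phi(y)=w\cdot y$ and $\Psi=\Psi_\beta$. It gives laws $\lambda_j$ with mixture $\mathrm{Leb}$. Put $\mathbf y(u)=(Q_{\lambda_j}(u))_j$, and let $\nu_j$ be the image of $\lambda_j$ under $Q_\mu$. The $\nu_j$ have mixture $\mu$. By (c) and Lemma A.1, their barycenter $\beta_N$ satisfies
$$E_{\mu,\beta_N}(u^\circ)\le \frac{d}{N\min f}. \tag{14}$$

**Step 2: the construction stays in the band.** We claim that there are $\delta>0$ and $N_0$ such that $\mathbf y(u)\in\mathcal B$ for all $u\in(0,1)$, whenever (1) holds and $N\ge N_0$.

Suppose not. Take counterexamples with $\beta\to\mu$ and $N\to\infty$, along which the laws and the level $u^\circ$ converge. Use the same letters for the limits. Let $\tilde\beta$ be the limiting barycenter and put $E=E_{\mu,\tilde\beta}\ge0$.

By (14), $E(u^\circ)=0$. Since $F_\beta\to F_\mu$ uniformly, (b) gives
$$\Psi_\mu(\mathbf y(u))\le u\ \text{ for a.e. }u>u^\circ,\qquad \Psi_\mu(\mathbf y(u))\ge u\ \text{ for a.e. }u<u^\circ. \tag{15}$$

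Let $z\ge u^\circ$ be maximal with $E=0$ on $[u^\circ,z]$, and suppose that $z<1$. By Lemma A.1, all silo curves pass through $(Q_\mu(z),z)$, so $\mathbf y(z+)\ge z\mathbf 1$. By (15), $\Psi_\mu(\mathbf y(z+))\le z$.

If some coordinate of $\mathbf y(z+)$ exceeded $z$, truncating all coordinates at $z+\eta$ would give a point $y'\in\mathcal B$ with $\Psi_\mu(\mathbf y(z+))\ge H(y')>z$. Hence $\mathbf y(z+)=z\mathbf 1$, and $\mathbf y(u)\in\mathcal B$ for $u$ slightly above $z$. For those $u$, (15) says that $Q_{\tilde\beta}\le Q_\mu$ a.e. So $E$ vanishes slightly beyond $z$, contradicting maximality.

Thus $E=0$ on $[u^\circ,1]$. The same argument, with left limits and reversed inequalities, gives $E=0$ on $[0,u^\circ]$. By Lemma A.1, every limiting $\lambda_j$ is $\mathrm{Leb}$. Along the sequence, the monotone $[0,1]$-valued functions $Q_{\lambda_j}$ then converge uniformly to the identity. This puts $\mathbf y$ in $\mathcal B$ eventually, a contradiction.

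**Step 3: conclusion.** Fix $\beta$ satisfying (1). For $N\ge N_0$, Step 2 gives $\Psi_\beta(\mathbf y(u))=F_\beta(Q_{\beta_N}(u))$. So (11) holds, and (14) gives $\beta_N\to\beta$. A subsequential limit realizes $(\mu,\beta)$.

Refine the subsequence so that the silo $j$ in (d) is constant and the intervals in (d) converge to a closed interval $I'$, of length $h$. If $h=0$, all limiting laws coincide and $\beta=\mu$. Otherwise weak convergence gives $\lambda_j(I')\ge h/\rho>0$, and we take $I=Q_\mu(I')$. ∎

## D Proofs for Section 4

The first two proofs adapt the additive test functions used for sets of uniqueness in tomography (Fishburn et al., 1990).

### D.1 Proof of Theorem 4.1

Primes denote the second realization. Let $D_j$ be the region between the curves of $\nu_j$ and $\nu_j'$. Its vertical and horizontal sections have lengths $|F_j-F_j'|$ and $|Q_j-Q_j'|$ a.e. Put
$$\sigma=w_1\mathbf 1_{D_1}-w_2\mathbf 1_{D_2}.$$
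The reverse triangle inequality gives, almost everywhere,
$$\Big|\int\sigma\,du\Big|\le|F_\mu(x)-F_{\mu'}(x)|,\qquad\Big|\int\sigma\,dx\Big|\le|Q_\beta(u)-Q_{\beta'}(u)|. \tag{16}$$

Let $\bar F=(F_\mu+F_{\mu'})/2$. Writing $u-\bar F(x)=(u-\tfrac12)-(\bar F(x)-\tfrac12)$, we obtain
$$\iint(u-\bar F(x))\,\sigma\le\tfrac12\big(W_1(\mu,\mu')+W_1(\beta,\beta')\big).$$
The vertical sections of $D_1$ and $D_2$ have midpoints $\bar F+w_2(g+g')/2$ and $\bar F-w_1(g+g')/2$. The left side therefore equals
$$\frac{w_1w_2}2\int(g+g')\big(|F_1-F_1'|+|F_2-F_2'|\big)\ \ge\ \frac{w_1w_2}2\int(g+g')\,|g-g'|.$$
This proves (2).

For equal weights, replacing $(F_1,F_2)$ by their maximum and minimum changes neither the mixture nor the barycenter. So (2) determines $|F_1-F_2|$ a.e., and then everywhere by right-continuity.

Suppose that $E_{\mu,\beta}>0$ on $(0,1)$. By Lemma A.1, the two curves share no point at these levels. The open sets $\{u:Q_1(u+)<Q_2(u)\}$ and $\{u:Q_2(u+)<Q_1(u)\}$ then partition $(0,1)$, so one of them is empty. Thus $F_1\ge F_2$ or $F_2\ge F_1$, and (2) allows at most one realization of each kind. ∎

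### D.2 Proof of Theorem 4.2

Fix a small $\varepsilon>0$. Choose a closed interval $J$ centered at $1/2$ with $0<2|J|<\min_{u\in J}\varepsilon u(1-u)$. Let $\varphi\ge0$ be smooth, nonzero and supported in $J$. For small $\theta\ge0$, define $\gamma_\theta$ by
$$Q_{\gamma_\theta}(u)=Q_\mu(u)+\varepsilon(1-2u)+\theta\,\frac{d\varphi}{du}(u).$$
This is a $C^1$-small perturbation of $Q_\mu$, increasing from $\varepsilon$ to $1-\varepsilon$. Moreover
$$E_{\mu,\gamma_\theta}(u)=\varepsilon u(1-u)+\theta\varphi(u),$$
which is positive on $(0,1)$ and zero at 1. So $\gamma_\theta$ satisfies (1) when $\varepsilon$ and then $\theta$ are small enough.

We show that at most two values of $\theta$ are feasible. Otherwise, by the last paragraph of D.1, two distinct values have realizations ordered in the same way, say $F_1\ge F_2$ and $F_1'\ge F_2'$. All four cdfs are continuous, since the mixture is $\mu$.

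By (16), $\int\sigma\,du=0$ for a.e. $x$, and $\int\sigma\,dx=0$ for a.e. $u\notin J$. Let $\chi$ be continuous, zero on $J$ and strictly increasing on each side of $J$. Then
$$\iint\big(\chi(u)-\chi(F_\mu(x))\big)\,\sigma=0 .$$
The integrand is nonnegative, because $D_1$ lies above $\mathcal C_\mu$ and $D_2$ lies below it. Hence $D_1\cup D_2\subset Q_\mu(J)\times J$ up to a null set.

The two realizations differ, so some $D_j$ has positive area. There is therefore a score $x$ with both $u:=F_\mu(x)$ and $F_j(x)$ in $J$. By (3),
$$\varepsilon u(1-u)\le\sum_{i=1}^2w_i|F_i(x)-u|=2w_j|F_j(x)-u|\le2|J|,$$
which contradicts the choice of $J$. ∎

### D.3 Proof of Theorem 4.3

We use the following fact: if the largest adjacency eigenvalue of a finite tree is below 2, it equals $2\cos(\pi/n)$ for some integer $n\ge2$ (Smith, 1970; Brouwer and Haemers, 2012, Section 3.1). Reading an eigenvalue from edge labels is an idea also used by Lu and Man (2016).

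**Necessity.** In a realization, $\nu_j\le d\,\mathrm{Leb}$ and $\sum_jQ_j$ is affine. So each $Q_j$ is a bi-Lipschitz bijection from $(0,1)$ onto an open interval $I_j$, with inverse $F_j$. Let $e_j$ be the density of $\nu_j/d$. It is positive a.e. on $I_j$, and for a.e. $x$ and $u$,
$$\sum_{j:\,x\in I_j}e_j(x)=1,\qquad\sum_{i=1}^d\frac1{e_i(Q_i(u))}=d^2r. \tag{17}$$

Define an *arrow* to be a triple $(u,i,j)$ with $i\ne j$ and $x:=Q_i(u)\in I_j$. It leads from level $u$ to level $F_j(x)$ and has gain $e_j(x)/e_i(x)$. Its reverse, $(F_j(x),j,i)$, has the reciprocal gain. By (17), the gains of the arrows leaving $u$ sum to $\lambda:=d^2r-d<2$.

The maps $Q_i,F_j$ preserve null sets and have countably many compositions. We can therefore choose a level $u_0$ from which no finite path of arrows meets an exceptional level or score.

Form the tree whose vertices are the finite paths from $u_0$ in which no arrow is immediately followed by its reverse. Two paths are adjacent if one extends the other by one arrow. Let $\psi>0$ be the product of the gains along a path. The neighbors of a path correspond bijectively to the arrows leaving its endpoint, so
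$$\sum_{v'\sim v}\psi(v')=\lambda\psi(v).$$

Take any simple path $v_1,\dots,v_m$ in this tree. Then $\lambda\psi(v_i)\ge\psi(v_{i-1})+\psi(v_{i+1})$, with missing terms read as zero. Multiplying by $\sin\frac{i\pi}{m+1}$ and summing gives $\lambda\ge2\cos\frac\pi{m+1}$.

Since $\lambda<2$, path lengths are bounded, and the locally finite tree is finite. By Perron–Frobenius, $\lambda$ is its largest eigenvalue. Hence $\lambda=2\cos(\pi/n)$ for some $n\ge2$.

**Sufficiency.** Let $c_i=\sin(i\pi/n)$ for $0\le i\le n$. Cut $[0,2/d]$ into $n$ consecutive cells with lengths proportional to $c_{i-1}+c_i$. Share cell $i$ uniformly between silos 1 and 2 in the ratio $c_i:c_{i-1}$. Each of these silos receives total mass $1/d$. Give every other silo its own interval of length $1/d$.

Split the levels into $n-1$ consecutive blocks with lengths proportional to $c_1,\dots,c_{n-1}$. On block $i$, silo 1 lies in cell $i$ and silo 2 lies in cell $i+1$. There,
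$$\sum_j\frac1{e_j(Q_j(u))}=d-2+\frac{c_{i-1}+2c_i+c_{i+1}}{c_i}=d+2\cos(\pi/n).$$
The barycenter's quantile function is thus continuous with constant slope $r$. Its mean is $1/2$, so the barycenter is $\beta_r$.

For $d=2$ this covers all $r<1$, and identical silos give $r=1$. ∎

## E Proofs for Section 5

*Proof of Corollary 5.1.* Each mixture is at least $m\,\mathrm{Leb}$. Each local quantile function increases at rate at least $1/M$, and so does their average. Hence $\nu_s^*\le M\,\mathrm{Leb}$. For $d=\lceil4M/m\rceil$ equal weights, $\rho^2\le4/d\le m/M$. Apply Lemma A.1 and Theorem 3.1 to each group. Since both groups receive the same weights, $A$ is independent of $S$. ∎

*Proof of Corollary 5.2.* A barycenter has the mean of its mixture, which gives necessity.

Conversely, assume that the means agree, and put $\Lambda(u)=\max_s\int_0^uQ_{\nu_s}$. The function $\Lambda(u)-u^2/(2M)$ is a maximum of convex functions, so it is convex. The left derivative of $\Lambda$ is therefore the quantile function of a law $\beta\le M\,\mathrm{Leb}$ on $[0,1]$. By construction, $\beta\le_{\rm cx}\nu_s$ for both groups. Theorem 3.1 realizes $(\nu_0,\beta)$ and $(\nu_1,\beta)$ with the prescribed weights. ∎

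*Proof of Corollary 5.3.* Let the given federation have quantile functions $Q_i$ and barycenter $\beta$, and put $y_i=F_\mu\circ Q_i$. The bound $\nu_i\le(1+\varepsilon)\mu$ gives
$$|y_i(u)-u|\le\varepsilon,\qquad y_i(v)-y_i(u)\ge\frac{v-u}{1+\varepsilon}\quad(u<v).$$
With the notation of C.3, the first inequality yields $W_1(\beta,\mu)\le\varepsilon/\min f$.

Apply (13) with the given federation's weights and $\eta=2\varepsilon$. It shows that $F_\mu\circ Q_\beta=H(\mathbf y)$ increases at rate at least $1/L_\varepsilon$, where $L_\varepsilon=(1+\varepsilon)K(2\varepsilon)$. Thus $\beta\le L_\varepsilon\mu$. By Lemma A.1, $\beta\le_{\rm cx}\mu$ and $\beta\ne\mu$.

Fix $L\in(1,\rho(w)^{-2})$ and take $\delta$ from Theorem 3.3. Choose $\varepsilon$ so small that
$$L_\varepsilon\le L,\qquad \varepsilon\le\delta\min f,\qquad 1+\varepsilon<1/\rho(w).$$
This choice depends only on $\mu$ and $w$. Theorem 3.3 then gives the required realization. ∎
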